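\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[The all-pairs gas station problem]{A fast approximation algorithm for the all-pairs gas station problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the gas station problem a car with a bounded tank has to travel through a graph as cheaply as possible. The price of fuel varies from vertex to vertex, and the number of refuelling stops may be limited. On a graph with $n$ vertices and $m$ edges, the known algorithms for the all-pairs version take close to $n^3$ steps, even when the graph is sparse.

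For integer data and fixed $\eps>0$, we give two randomised algorithms which approximate all $n^2$ optimal costs within a factor $1+\eps$ in $O(mn)$ steps, up to factors polylogarithmic in $n$, the capacity and the prices. The first is for directed graphs without negative cycles, with no limit on the stops. It answers the approximate form of a question of Dorfman, Kaplan, Tarjan, Thorup and Zwick. The second is for undirected graphs with any given limit on the stops. Neither the capacity nor the limit is relaxed.
\end{abstract}

\maketitle

\section{Introduction}

Road networks are sparse, and shortest path algorithms take advantage of this. All distances in a graph with $n$ vertices and $m$ edges can be found in about $mn$ steps, which for a road network is about the time needed to write them down. A driver, however, pays for fuel rather than for distance, and can carry only a limited amount of it. Khuller, Malekian and Mestre~\cite{KMM} modelled this as the gas station problem. The known all-pairs algorithms for it begin by replacing the network with a complete graph, and so they lose the benefit of sparsity. Our aim is to recover it.

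We work in the following setting.

We have a simple directed graph $G=(V,E)$ with $n\ge2$ vertices and $m\ge n$ arcs, and a positive integer $U$, the capacity of the tank. Each arc $uv$ has an integer length $d(uv)$, which is the fuel used along it. As in~\cite{DKTTZ}, lengths may be negative (an electric car recharges when going downhill), but no cycle has negative length. Each vertex $v$ has a price $c(v)\in\{0,1,\ldots,P\}\cup\{\infty\}$, where $P\ge1$. The vertices of finite price are the {\bf stations}. We call $G$ {\bf undirected} if its arcs come in opposite pairs of equal, non-negative length.

A {\bf state} is a pair $(v,g)$ consisting of a vertex $v$ and a fuel {\bf level} $g\in[0,U]$. A {\bf trip} is a finite sequence of states in which each state is obtained from the previous one by one of these moves:
\begin{itemize}
\item a {\bf drive} from $(u,g)$ to $(v,g')$, where $uv\in E$ and $g'\le g-d(uv)$;
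\item a {\bf discard} from $(v,g)$ to $(v,g')$, where $g'\le g$;
\item a {\bf stop} from $(v,g)$ to $(v,g')$, where $v$ is a station and $g'\ge g$, for a payment of $c(v)(g'-g)$.
\end{itemize}
The cost of a trip is the sum of its payments. Throwing fuel away is allowed only for convenience: a car which keeps whatever fits in its tank, and buys correspondingly less, pays no more.

Let $\Delta$ be a positive integer or $\infty$. We write $\OPT_\Delta(s,t)$ for the least cost of a trip from $(s,0)$ to $(t,0)$ with at most $\Delta$ stops, and put $\OPT_\Delta(s,t)=\infty$ if there is no such trip. For $0<\eps\le1$, an {\bf $\eps$-estimate} of a quantity $Q\in[0,\infty]$ is a number $A$ with $Q\le A\le(1+\eps)Q$. We count each arithmetic operation, rounding or comparison of real numbers as one step, and we write
\[ L=\log_2(2nUP/\eps). \]

Once all distances are known, the problem for a single source is solved in $O(\Delta n^2\log n)$ steps in~\cite{KMM}. Papadopoulos and Christofides~\cite{PC} reduced this to $O(\Delta n^2+n^2\log n)$, which gives $O(\Delta n^3)$ for all pairs. Lin~\cite{Lin} solves the all-pairs version in $O(n^3\log\Delta)$ steps. Dorfman, Kaplan, Tarjan, Thorup and Zwick~\cite{DKTTZ} allowed negative lengths and reduced the all-pairs version to min-plus products of dense matrices. For polynomially bounded integers, the recent min-plus algorithm of Alman and Vassilevska Williams~\cite{AV} turns their reduction into a bound of $O(mn+n^{3-\delta})$ for a small $\delta>0$. It is asked in~\cite[Section~7]{DKTTZ} whether $O(mn)$ steps suffice. Our first result says that they do, up to logarithmic factors, if a small relative error in the cost is allowed.

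\begin{theorem}\label{Directed}
Let $G$ be a directed graph without negative cycles. There is a randomised algorithm which takes $O(mnL^5/\eps)$ steps and, with probability at least $1-n^{-2}$, returns $\eps$-estimates of $\OPT_\infty(s,t)$ for all $s,t\in V$.
\end{theorem}

Our second result concerns the problem with a limit on the stops, as posed in~\cite{KMM,PC}. The limit is respected exactly, and yet it does not appear in the running time.

\begin{theorem}\label{Undirected}
Let $G$ be undirected and let $\Delta$ be any positive integer. There is a randomised algorithm which takes $O(mnL^9/\eps^3)$ steps and, with probability at least $1-n^{-2}$, returns $\eps$-estimates of $\OPT_\Delta(s,t)$ for all $s,t\in V$.
\end{theorem}

For fixed $\eps$ and $m=O(n)$, both bounds match the size of the output up to powers of $L$. Neither algorithm uses fast matrix multiplication. (With it, there is a simpler route to about $mn+n^\omega$ steps, where $\omega$ is the matrix multiplication exponent. See Section~\ref{Gen}.) The proof of Theorem~\ref{Undirected} also gives an approximate version of the bound of~\cite{PC} in which $n^2$ is replaced by $m$ and no distances are needed in advance.

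\begin{corollary}\label{Single}
Let $G$ be undirected, let $s\in V$ and let $\Delta$ be a positive integer. Then $\eps$-estimates of $\OPT_\Delta(s,t)$ for all $t\in V$ can be computed deterministically in $O(\Delta mL^6/\eps^3)$ steps.
\end{corollary}

One might try to prove Theorem~\ref{Directed} by running a near-linear algorithm from each source. The next statement is an obstacle to this, even for deciding whether a single trip is possible.

\begin{proposition}\label{Barrier}
Given a directed graph $H$ with $N\ge2$ vertices and positive integer lengths, and a positive integer $D$, we can construct in $O(N^2)$ steps a directed instance with $O(N^2)$ arcs, all of positive length, and vertices $s,t$ such that $\OPT_\infty(s,t)<\infty$ if and only if $H$ has diameter at most $D$.
\end{proposition}

A near-linear algorithm for one pair would therefore find the diameter of a dense weighted directed graph in nearly $N^2$ steps. The best algorithms that we know for that problem compute all distances, in close to $N^3$ steps.

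Both theorems rest on a subroutine which prolongs a collection of known trips by $h$ further stops in about $hm$ steps. We run it from only about $n/h$ random states, for $h=2,4,8,\ldots$. Hitting long paths with a random sample is due to Ullman and Yannakakis~\cite{UY}, and our hierarchy of samples follows those used for ordinary shortest paths by Bernstein~\cite{Ber} and by Karczmarz and Sankowski~\cite{KS}. Without a limit on the stops, the subroutine rounds the money and keeps the fuel exact, in the manner of Hassin~\cite{Has}. For an earlier approximation scheme with recharging, see~\cite{MSS}.

An exact limit on the stops needs two more ideas. The first is that, at the sample of size about $n/h$, only the last $O(h)$ values of the stop counter matter. This still leaves about $h^2$ combinations of counter and money at each vertex, a factor $h$ too many. The second idea removes that factor. We cut trips where the tank is half full and confine the fuel to a range which is symmetric about $U/2$. A detour made of a short trip and its time reversal then takes any level in the range to the top of the range, and this makes all but about $h$ of the combinations redundant. Ashvinkumar's near-linear algorithm for paths with several budgets~\cite{Ash} does not give our results, since it exceeds the budgets by a factor $1+\eps$ and its resources cannot be replenished.

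Sections~\ref{SecDir}, \ref{SecUndir} and~\ref{SecBar} contain the proofs, and Section~\ref{Gen} collects some comments and open questions. The algorithms of Dijkstra and of Bellman and Ford, heaps and balanced search trees are all described in~\cite{CLRS}.

\section{Proof of Theorem~\ref{Directed}}\label{SecDir}

Everything up to and including Lemma~\ref{Reduction} allows finite $\Delta$ as well, because it will be used again for Theorem~\ref{Undirected}.

The {\bf mirror} of a state $x=(v,g)$ is $x^*=(v,U-g)$. If we read a trip from $x$ to $y$ backwards and mirror every state, we obtain a trip from $y^*$ to $x^*$ in the graph with all arcs reversed. Indeed, $g'\le g-d$ is equivalent to $U-g\le(U-g')-d$, and a stop from level $g$ to level $g'$ becomes a stop from $U-g'$ to $U-g$. The mirrored trip has the same stops and the same payments. For trips without stops this symmetry appears in~\cite{DKTZ}.

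Let $X=V\times\{0,U\}$. We call these $2n$ states {\bf extreme}. A {\bf hop} is a trip between two extreme states which has at most one stop. The following lemma is a form of the refuelling rule of~\cite{KMM}, as extended in~\cite[Lemma~3.2]{DKTTZ}. We include a proof.

\begin{lemma}\label{Hops}
Let $x,y\in X$ and $1\le k\le\infty$. Any trip from $x$ to $y$ with at most $k$ stops can be replaced, at no greater cost, by a concatenation of $\nu\le k$ hops of integer cost whose endpoints $x=z_0,z_1,\ldots,z_\nu=y$ are distinct.
\end{lemma}

\begin{proof}
Suppose that no state between two consecutive stops is extreme. Add the same real number to the levels of all these states. The drives and discards between them remain legal, and the cost is an affine function of the number added. We move in a direction in which the cost does not increase until either one of these levels reaches $0$ or $U$, or one of the two stops buys nothing, in which case we delete that stop. This either reduces the number of stops, or keeps it and reduces the number of gaps between stops which have no extreme state. So eventually every gap has an extreme state. Cutting at one such state in each gap gives at most $k$ hops. If an endpoint is repeated, we delete the hops in between.

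In a hop with a stop, round the levels before the stop up to integers and the levels after it down. The endpoints do not change, and all drives remain legal because the lengths are integers. The stop now buys an integer amount which is no larger than before, or else it becomes a discard.
\end{proof}

For $x,y\in X$ and $0\le k\le\infty$, let $\rho_k(x,y)$ be the least cost of a trip from $x$ to $y$ with at most $k$ stops. By Lemma~\ref{Hops}, this is either $\infty$ or an integer between $0$ and $2nUP$, and it is the same for all $k\ge2n$. So if $\Delta$ is finite we assume that $\Delta\le2n$.

A {\bf profile} is a function $g:V\to[0,U]\cup\{-\infty\}$, where $-\infty$ means that the vertex has not been reached. Its {\bf closure} assigns to each $v$ the largest level with which $v$ can be reached, without any stop, from one of the states $(u,g(u))$. As in~\cite{DKTZ}, it can be found by Dijkstra's algorithm.

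\begin{lemma}\label{Closure}
After $O(mn)$ steps of preprocessing, the closure of any profile can be computed in $O(m\log n)$ steps. If the lengths are non-negative, no preprocessing is needed.
\end{lemma}

\begin{proof}
Use the Bellman--Ford algorithm to find $\varphi:V\to\mathbb{Z}$ with $\varphi(v)\le\varphi(u)+d(uv)$ for all arcs $uv$. For non-negative lengths take $\varphi=0$. The best level after driving along $uv$ from level $g$ is $\min\{U,g-d(uv)\}$, provided that this is non-negative, and it is a non-decreasing function of $g$. Moreover, the key $g+\varphi(v)$ of a state $(v,g)$ never increases along a trip without stops. These two facts are what the usual proof of Dijkstra's algorithm requires, so it suffices to scan each vertex once, in decreasing order of key.
\end{proof}

We now specify the subroutine. A {\bf window} is either the set $\{\infty\}$, used when $\Delta=\infty$, or a set of consecutive non-negative integers, used when $\Delta$ is finite. We agree that $\infty\pm j=\infty$. Fix $C\ge1$ and $0<\eta\le1$, and let $h$ be a power of two with $2\le h<4n$. An {\bf $h$-extension} receives a window $W$ with $|W|\le2h$ and numbers $a(z,k)\in[0,\infty]$ for $z\in X$ and $k\in W$. It returns numbers $b(y,k)\in[0,\infty]$ for $y\in X$ and $k\in W$ with the following properties.
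\begin{itemize}
\item[(E1)] If $b(y,k)<\infty$, then there are $z\in X$, $k'\in W$ and a trip from $z$ to $y$, with $j$ stops and cost $p$, such that $k'+j\le k$ and $a(z,k')+p\le b(y,k)$.
\item[(E2)] Suppose that there is a trip from $z\in X$ to $y\in X$ with $j\le h$ stops and cost $p$. If $k,k'\in W$ satisfy $k'+j\le k$ and $a(z,k')+p\le2C$, then
\[ b(y,k)\le a(z,k')+p+\eta C. \]
\end{itemize}

\begin{lemma}\label{Reduction}
Let $\ell=\lceil\log_2 2n\rceil$ and $\eta=\eps/(2\ell)$, and let $T\ge n$. Suppose that for all $C$ and $h$ an $h$-extension can be computed in $O(hT)$ steps, both in $G$ and in its reverse. Then in $O(nTL^3)$ steps we can compute numbers which, with probability at least $1-n^{-2}$, are $\eps$-estimates of $\rho_\Delta(x,y)$ for all $x,y\in X$.
\end{lemma}

\begin{proof}
Let $H_0=X$ and $H_\ell=\emptyset$. For $0<i<\ell$, form $H_i$ by drawing $\lceil 14n\ln(2n)/2^i\rceil$ independent uniform elements of $X$. A given set of $2^i$ extreme states misses $H_i$ with probability at most $(2n)^{-7}$.

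For $0\le i\le\ell$, put $W_i=\{\infty\}$ if $\Delta=\infty$, and otherwise
\[ W_i=\{k\ge0:\ \Delta-2^{i+1}+2\le k\le\Delta\}. \]
Thus $W_0=\{\Delta\}$ and $W_i\subseteq W_{i+1}$. Writing $h=2^{i+1}$, we have $|W_{i+1}|\le2h$, and $k-j\in W_{i+1}$ whenever $k\in W_i$ and $0\le j\le\min\{h,k\}$.

For the analysis, fix for all $x,y\in X$ and all $k\in W_\ell$ with $k\ge1$ and $\rho_k(x,y)<\infty$ an optimal trip as in Lemma~\ref{Hops}, with endpoints $z_0,\ldots,z_\nu$. Consider the event that, for each of these trips and each $0<i<\ell$ with $2^i<\nu$, the set $H_i$ meets both $\{z_1,\ldots,z_{2^i}\}$ and $\{z_{\nu-2^i},\ldots,z_{\nu-1}\}$. These are at most $(2n)^5$ conditions, so the event has probability at least $1-n^{-2}$. Assume that it holds.

Let $0\le i<\ell$, $h=2^{i+1}$ and $k\in W_i$, and suppose that $\rho_k(x,y)<\infty$. We claim that there are $z\in H_{i+1}\cup\{x\}$ and $0\le j\le\min\{h,k\}$ with
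\begin{equation}\tag{$\ast$}
\rho_{k-j}(x,z)+\rho_j(z,y)\le\rho_k(x,y).
\end{equation}
If $k\le h$, or if the fixed trip has $\nu\le h$ hops, take $z=x$ and $j=\min\{h,k\}$. Otherwise $h<\nu<2n$, so $i+1<\ell$, and $H_{i+1}$ contains some $z=z_{\nu-j}$ with $1\le j\le h$. The part of the trip before $z$ has at most $\nu-j\le k-j$ stops and the rest has at most $j$. This proves the claim. The corresponding statement for the first $h$ hops holds in the same way.

Now fix $C$. For $i=\ell-1,\ldots,0$ we compute two tables, with $k$ ranging over $W_i$:
\[ F_i(x,y,k)\quad(x\in H_i,\ y\in X), \qquad R_i(x,y,k)\quad(x\in X,\ y\in H_i). \]
The tables with index $\ell$ are empty. We show by induction that every entry is at least $\rho_k(x,y)$, and that it is at most $\rho_k(x,y)+(\ell-i)\eta C$ whenever $\rho_k(x,y)\le C$.

For each $x\in H_i$ we run an $h$-extension with $h=2^{i+1}$, window $W_{i+1}$ and
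\[ a(z,k)=\begin{cases}0 & \text{if } z=x,\\ R_{i+1}(x,z,k) & \text{if } z\in H_{i+1}\setminus\{x\},\\ \infty & \text{otherwise,}\end{cases} \]
and we set $F_i(x,y,k)=b(y,k)$. Since $a(z,k')\ge\rho_{k'}(x,z)$, property (E1) gives the lower bound. For the upper bound, let $\rho_k(x,y)\le C$ and take $z$ and $j$ as in $(\ast)$. Then $\rho_{k-j}(x,z)\le C$, so
\[ a(z,k-j)+\rho_j(z,y)\le\rho_k(x,y)+(\ell-i-1)\eta C\le2C, \]
and (E2) gives the upper bound. The table $R_i$ is computed symmetrically. For $y\in H_i$ we run the extension in the reversed graph, with $a(y^*,k)=0$, with $a(z^*,k)=F_{i+1}(z,y,k)$ for $z\in H_{i+1}\setminus\{y\}$ and with $a=\infty$ elsewhere, and we set $R_i(x,y,k)=b(x^*,k)$.

Each $i$ takes $O(|H_i|2^iT)=O(nT\log n)$ steps. At the end $F_0(x,y,\Delta)\ge\rho_\Delta(x,y)$, with an error of at most $\eps C/2$ if $\rho_\Delta(x,y)\le C$.

We do this, with the same samples, for $C=1,2,4,\ldots$ up to the first value which is at least $2nUP$, and keep the least result for each pair. If $1\le\rho_\Delta(x,y)<\infty$, some $C$ satisfies $\rho_\Delta(x,y)\le C<2\rho_\Delta(x,y)$, so we have an $\eps$-estimate. If $\rho_\Delta(x,y)=0$, then $C=1$ gives a result below $1$. Finally we replace every result below $1$ by $0$, which is correct since the optimal costs are integers. The total number of steps is $O(nTL^3)$.
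\end{proof}

It remains to compute extensions. We think of money as coming in {\bf coins} of some value $q$. One coin buys $q/c(v)$ units of fuel at $v$, where $q/\infty=0$ and $q/0=\infty$. A stop with payment $p$ {\bf needs} $\max\{1,\lceil p/q\rceil\}$ coins. These are enough to buy its fuel, and their value is at most $p+q$. Adding fuel to the level $-\infty$ leaves it equal to $-\infty$.

\begin{lemma}\label{Plain}
Given the preprocessing of Lemma~\ref{Closure}, an $h$-extension with window $\{\infty\}$ can be computed in $O(hm\eta^{-1}\log n)$ steps.
\end{lemma}

\begin{proof}
Let $q=\eta C/(h+1)$ and let $g_{-1}$ be the profile which is $-\infty$ everywhere. For $i=0,1,\ldots,\lceil3C/q\rceil$, let $g_i$ be the closure of the profile whose value at $v$ is the largest of
\[ \min\{U,\ g_{i-1}(v)+q/c(v)\} \]
and the levels of those extreme states $z$ at $v$ which have $a(z,\infty)\le iq$. For $y=(v,g)\in X$ we return $b(y,\infty)=iq$, where $i$ is the least index with $g_i(v)\ge g$, or $\infty$ if there is none. This takes $O(h/\eta)$ closures.

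By induction on $i$, every state $(v,g_i(v))$ is the end of a trip from some $z\in X$ of cost at most $iq-a(z,\infty)$. This gives (E1).

For (E2) we follow the given trip, starting with $i=\lceil a(z,\infty)/q\rceil$. We maintain that $g_i$, at the current vertex, is at least the current level. Drives and discards preserve this because $g_i$ is a closure. At a stop we increase $i$ by the number of coins needed, and this preserves it too. At the end
\[ iq\le a(z,\infty)+p+(h+1)q=a(z,\infty)+p+\eta C\le3C, \]
so $i$ stayed in range and (E2) holds.
\end{proof}

The reverse of $G$ has no negative cycles either. So Lemma~\ref{Reduction} applies with $\Delta=\infty$ and $T=O(mL^2/\eps)$, and this proves Theorem~\ref{Directed}.

\section{Proof of Theorem~\ref{Undirected}}\label{SecUndir}

In this section $G$ is undirected and $\Delta$ is finite. So the mirror of a trip is a trip in $G$ itself, and the level rises only at stops.

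We first replace each positive finite price $c$ by $\lfloor(1+\eps)^i\rfloor$, where $i\ge0$ is least with $(1+\eps)^i\ge c$. The new price is an integer between $c$ and $(1+\eps)c$. Since $(1+\eps/3)^2\le1+\eps$, it is enough, after dividing $\eps$ by $3$, to prove Theorem~\ref{Undirected} and Corollary~\ref{Single} for the new prices. Let $r$ be the number of distinct finite prices and put
\[ K=2r+2=O(L/\eps). \]

Our goal is the following lemma. The lower bound on $\eta$ only serves to make all logarithms $O(L)$.

\begin{lemma}\label{Main}
Let $\eps/(4n)\le\eta\le1$. An $h$-extension whose window consists of integers can be computed deterministically in $O(hmK^2L^3/\eta)$ steps.
\end{lemma}

Call a state {\bf half-full} if its level is $U/2$. These are the states which are their own mirrors. Call a stop from level $g$ to level $g'$ {\bf high} if $g>U/2$, {\bf low} if $g'<U/2$, and {\bf central} otherwise. A central stop passes through a half-full state. We begin by showing that such stops can be assumed to be frequent.

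\begin{lemma}\label{Central}
Any trip can be replaced by a trip between the same states, with no greater cost and no more stops, in which at most $2r$ consecutive stops are non-central.
\end{lemma}

\begin{proof}
Among the trips between the same states with no greater cost, take one with the fewest stops. Consider two consecutive stops, at $v$ and then at $v'$. The level does not rise between them, so a low stop is never directly followed by a high one.

Suppose that both are high and $c(v)\ge c(v')$. The amount $\alpha$ bought at $v$ is less than $U/2$, while all levels between the two stops exceed $U/2$. Lowering these levels by $\alpha$ moves the purchase to $v'$. This removes a stop without increasing the cost, a contradiction.

Suppose that both are low and $c(v)\le c(v')$. The amount $\alpha$ bought at $v'$ is less than $U/2$, and so are all levels between the two stops. Raising these levels by $\alpha$ moves the purchase to $v$, again a contradiction.

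So a run of non-central stops consists of high stops with strictly increasing prices, followed by low stops with strictly decreasing prices. It has at most $2r$ members.
\end{proof}

If we split each central stop of such a trip into two stops at the level $U/2$ and cut there, we obtain {\bf pieces} with at most $K$ stops each. All pieces other than the first and the last begin and end at half-full states. We will pay for each piece with coins whose value is roughly proportional to the cost of that piece.

The {\bf scales} are the numbers $\Lambda=2C/2^i$ for $0\le i\le\log_2h$. We call $2C$ the {\bf top scale}. Put
\[ \theta=\eta/10,\qquad q_\Lambda=\frac{\theta\Lambda}{K+1},\qquad B=\left\lceil\frac{K+1}{\theta}\right\rceil+K. \]
A trip is {\bf $\Lambda$-short} if it has at most $K$ stops and these need at most $B$ coins of value $q_\Lambda$ in total. In particular, a piece of cost at most $\Lambda$ is $\Lambda$-short. Initial parts, final parts and mirrors of $\Lambda$-short trips are $\Lambda$-short.

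For the top scale put $M_\Lambda(v)=U$ for all $v$. For every other scale, let $M_\Lambda(v)$ be the largest level with which $v$ can be reached by a $\Lambda$-short trip starting from any half-full state. The trip without moves shows that $M_\Lambda(v)\ge U/2$. The {\bf corridor} of scale $\Lambda$ is the set of states $(v,g)$ with
\[ U-M_\Lambda(v)\le g\le M_\Lambda(v). \]
It is closed under taking mirrors.

To compute $M_\Lambda$, let $g_{\kappa,\beta}(v)$ be the largest level at $v$ reachable from a half-full state with at most $\kappa$ stops and $\beta$ coins. It equals $U/2$ if $\kappa=0$ or $\beta=0$. For $\kappa,\beta\ge1$ put $f_{\kappa,0}=-\infty$ and
\[ f_{\kappa,\beta}(v)=\min\bigl\{U,\ \max\{f_{\kappa,\beta-1}(v),\,g_{\kappa-1,\beta-1}(v)\}+q_\Lambda/c(v)\bigr\}. \]
The two terms in the maximum correspond to spending another coin at the last stop and to starting a new stop. Hence $g_{\kappa,\beta}$ is the closure of $\max\{U/2,f_{\kappa,\beta}\}$. So $M_\Lambda=g_{K,B}$ is attained, and is found with $O(KB)$ closures.

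The next lemma is the heart of the proof. The corridor is wide enough to contain the pieces, and yet it can be crossed from bottom to top with few stops and few coins.

\begin{lemma}\label{Corridor}
Let $\Lambda$ be a scale other than the top one.
\begin{itemize}
\item[(i)] Every $\Lambda$-short trip between two half-full states stays in the corridor.
\item[(ii)] For every vertex $v$ there is a trip from $(v,U-M_\Lambda(v))$ to $(v,M_\Lambda(v))$ which stays in the corridor, has at most $2K$ stops and needs at most $2B$ coins.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $(v,g)$ be a state of the trip. The part before it shows that $g\le M_\Lambda(v)$. The mirror of the part after it shows that $U-g\le M_\Lambda(v)$.

For (ii), take a $\Lambda$-short trip $Q$ from a half-full state to $(v,M_\Lambda(v))$. We may assume that $Q$ never goes below $U/2$. Indeed, the move after its last state below $U/2$ would be a central stop, and we could start $Q$ from the half-full state within that stop. Now every state $(u,g)$ of $Q$ satisfies $U/2\le g\le M_\Lambda(u)$. So $Q$ stays in the corridor, and therefore so does its mirror. The mirror leads from $(v,U-M_\Lambda(v))$ to the half-full state at which $Q$ starts. The mirror followed by $Q$ is the required trip.
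\end{proof}

We can now describe the algorithm. For each scale $\Lambda$ there is a {\bf road node} at every vertex and a {\bf pump node} at every station. A {\bf label} at a node of scale $\Lambda$ at $v$ is a triple $(k,\tau,g)$. Here $k\in W$ is the stop counter, $\tau\in[0,3C]$ is a multiple of $q_\Lambda$ recording the money spent, and $(v,g)$ lies in the corridor.

For every $z=(v,g)\in X$ and $k\in W$ with $a(z,k)\le2C$ there is an {\bf initial} label $(k,\tau,g)$ at the road node of top scale at $v$, where $\tau$ is $a(z,k)$ rounded up to a multiple of $q_{2C}$. From a label $(k,\tau,g)$ of scale $\Lambda$ at $v$ we obtain new labels by the following operations. Only the last one can change the scale.
\begin{itemize}
\item {\bf Drive:} from the road node to the road node at a neighbour $u$, giving $(k,\tau,g-d(vu))$.
\item {\bf Enter:} from the road node to the pump node at $v$, if $v$ is a station, giving $(k+1,\tau,g)$.
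\item {\bf Buy:} from the pump node to itself, giving $(k,\tau+q_\Lambda,g+q_\Lambda/c(v))$.
\item {\bf Leave:} from the pump node to the road node at $v$, giving $(k,\tau,g)$.
\item {\bf Switch:} if $g\ge U/2$, from the pump node to the pump node at $v$ of any scale $\Lambda'$, giving $(k,\tau',U/2)$, where $\tau'$ is the least multiple of $q_{\Lambda'}$ greater than $\tau$.
\end{itemize}
If the new level is above the corridor, we lower it to the top of the corridor. If it is below the corridor, or the counter leaves $W$, or the money exceeds $3C$, then the operation produces nothing. A label is {\bf derivable} if it can be obtained from an initial label by a sequence of operations. A label $(k,\tau,g)$ {\bf dominates} a label $(k',\tau',g')$ at the same node if $k\le k'$, $\tau\le\tau'$ and $g\ge g'$.

We put the initial labels in a heap, ordered lexicographically by $(k,\tau,-g)$, and repeatedly remove the least label. If it is dominated by a label which has already been kept, we ignore it. Otherwise we {\bf keep} it and insert the results of all operations on it into the heap. When the heap is empty we return, for $y=(v,g)\in X$ and $k\in W$,
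\[ b(y,k)=\min\tau, \]
where the minimum is over the kept labels $(k',\tau,g')$ at the road node of top scale at $v$ with $k'\le k$ and $g'\ge g$. The minimum of the empty set is $\infty$.

No operation decreases $(k,\tau,-g)$, so labels leave the heap in non-decreasing order. In particular, each node keeps at most one label for each pair $(k,\tau)$, and the algorithm terminates.

\begin{lemma}\label{Simulation}
\leavevmode
\begin{itemize}
\item[(i)] Every derivable label is dominated by a kept label.
\item[(ii)] Consider a trip from $(u,g_0)$ to $(v,g_1)$ which stays in the corridor of scale $\Lambda$, has $j$ stops and needs $\beta$ coins. Let $(k,\tau,g)$ be a road label of this scale at $u$, with $g\ge g_0$, $k+j\in W$ and $\tau+\beta q_\Lambda\le3C$. Then a sequence of operations turns it into a road label $(k+j,\tau+\beta q_\Lambda,g')$ at $v$ with $g'\ge g_1$.
\end{itemize}
\end{lemma}

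\begin{proof}
Every label which enters the heap is dominated by a kept label, possibly itself. If an operation produces a label from $\lambda$, and $\mu$ dominates $\lambda$, then the same operation produces from $\mu$ a label which dominates the first result. Induction on the number of operations gives (i).

For (ii), we imitate a drive by Drive, a discard by doing nothing, and a stop by Enter, one Buy for each coin needed, and Leave. After each move the level of the label is at least that of the trip. Lowering a label to the top of the corridor does not spoil this, and no label falls below the corridor, because the trip stays in the corridor and Buy never reduces the level.
\end{proof}

\begin{lemma}\label{Correct}
The algorithm satisfies {\rm(E1)} and {\rm(E2)}.
\end{lemma}

\begin{proof}
Consider the operations which lead from an initial label to a kept road label. Those from an Enter to the next Leave all take place at one station. Their net effect on the level is that of a single stop or a single discard, whose payment is at most the value of the coins spent. Each Drive is a legal drive. So the operations describe a trip whose number of stops is at most the increase in the counter and whose cost is at most the increase in the money. A final discard gives (E1).

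For (E2), apply Lemma~\ref{Central} to the given trip and cut the result into pieces. Give the top scale to the first and the last piece, which may coincide. Give to every other piece, of cost $p_i$ say, the least scale $\Lambda_i\ge p_i$. It exists because $p_i\le p\le2C$, and it satisfies $\Lambda_i\le2p_i+2C/h$. There are fewer than $h$ such pieces, so the scales of all the pieces add up to at most
\[ 4C+2p+2C\le10C. \]
Each piece stays in the corridor of its scale. This is trivial for the top scale and follows from Lemma~\ref{Corridor}(i) for the others.

Start from the initial label for $(z,k')$ and imitate the pieces as in the proof of Lemma~\ref{Simulation}(ii), with one change. Where a central stop has been split between two pieces, we replace the Leave at the end of the first and the Enter at the start of the second by a Switch to the scale of the second. This is possible because the level of the label is then at least $U/2$. Thus each central stop is counted once, and the counter ends at no more than $k'+j\le k$.

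A piece of scale $\Lambda$ overpays by at most $q_\Lambda$ at each of its at most $K$ stops, and by at most $q_\Lambda$ in the Switch or the initial rounding which precedes it. This is at most $\theta\Lambda$ in total. So the money ends at no more than
\[ a(z,k')+p+10\theta C=a(z,k')+p+\eta C\le3C. \]
Hence all the operations do produce labels. The last label is a road label of top scale at the vertex of $y$, with at least the level of $y$. Lemma~\ref{Simulation}(i) now gives (E2).
\end{proof}

At the smallest scale there can be of the order of $h^2K/\eta$ pairs $(k,\tau)$. The following lemma shows that each node uses far fewer of them.

\begin{lemma}\label{Count}
Every node keeps $O(hK^2/\eta)$ labels.
\end{lemma}

\begin{proof}
Consider a node of scale $\Lambda$ at $v$ and write $q=q_\Lambda$. The pairs $(k,\tau/q)$ form a grid with $|W|\le2h$ rows and at most $3C/q+1$ columns, and the node keeps at most one label in each cell. At the top scale the whole grid has $O(hK/\eta)$ cells, so assume that $\Lambda$ is another scale.

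We claim that the node cannot keep two labels $\mu=(k,\tau,g)$ and $\mu'=(k',\tau',g')$ with
\[ k'\ge k+2K+2\quad\text{and}\quad\tau'\ge\tau+2Bq. \]
Suppose that it does. Since $g\ge U-M_\Lambda(v)$, we can start from $\mu$ and imitate the trip of Lemma~\ref{Corridor}(ii), using Lemma~\ref{Simulation}(ii). If the node is a pump node, we also Leave at the beginning and Enter at the end. Throughout, the counter is at most $k+2K+1<k'$ and the money is at most $\tau'$, so both stay in range. We obtain a derivable label at the same node with level $M_\Lambda(v)\ge g'$. By Lemma~\ref{Simulation}(i) some kept label dominates it. That label dominates $\mu'$, and it left the heap before $\mu'$ because its counter is smaller. So $\mu'$ would not have been kept, and the claim follows.

Partition the grid into maximal arithmetic progressions with difference $(2K+2,2B)$. By the claim, each of them contains at most one kept label. Each of them starts in one of the first $2K+2$ rows or one of the first $2B$ columns. Since $\Lambda\ge2C/h$, we have $C/q=O(hK/\eta)$. So the number of progressions is at most
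\[ (2K+2)(3C/q+1)+4Bh=O(hK^2/\eta). \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Main}]
By Lemma~\ref{Correct}, only the running time remains. There are $O(L)$ scales, so the corridors take $O(KBmL^2)=O(mK^2L^2/\eta)$ steps. There are at most $4nh$ initial labels. A kept road label at $v$ inserts at most $\deg(v)+1$ labels into the heap, and a kept pump label inserts $O(L)$. By Lemma~\ref{Count}, the total number of insertions is
\[ O\bigl(L\,(m+nL)\,hK^2/\eta\bigr)=O(hmK^2L^2/\eta). \]
When a label $(k,\tau,g)$ is removed, all labels kept so far have counter at most $k$. So the test for domination only asks for the largest level kept at its node with money at most $\tau$. A balanced search tree on $\tau$, storing the largest level in each subtree, answers this and is updated in $O(L)$ steps. Each heap operation also takes $O(L)$ steps. The output is obtained by one pass through the kept labels and then prefix minima over $k$.
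\end{proof}

The graph $G$ is its own reverse, and $\eta=\eps/(2\ell)\ge\eps/(4n)$. So Lemma~\ref{Reduction} applies with
\[ T=O(mK^2L^3/\eta)=O(mL^6/\eps^3), \]
and this proves Theorem~\ref{Undirected}.

\begin{proof}[Proof of Corollary~\ref{Single}]
Recall that we may assume $\Delta\le2n$. Let $h$ be the least power of two with $h\ge\max\{2,\Delta\}$, let $W=\{0,\ldots,\Delta\}$ and let $\eta=\eps/2$. Put $a((s,0),0)=0$ and $a=\infty$ elsewhere. By (E1) and (E2), $b((t,0),\Delta)$ is at least $\OPT_\Delta(s,t)$, with an error of at most $\eps C/2$ if $\OPT_\Delta(s,t)\le C$. We try $O(L)$ values of $C$ and finish as in the last paragraph of the proof of Lemma~\ref{Reduction}. By Lemma~\ref{Main}, each value takes $O(\Delta mL^5/\eps^3)$ steps.
\end{proof}

\section{Proof of Proposition~\ref{Barrier}}\label{SecBar}

We make the car check the pairs of vertices of $H$ one after another. Staggered lengths prevent it from skipping ahead, a device familiar from lower bounds for partially dynamic shortest paths; see for example~\cite{PVW}.

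List the ordered pairs of distinct vertices of $H$ as $(u_1,v_1),\ldots,(u_J,v_J)$. Put $Z=D+1$ and $U=4JZ$. No vertex of $H$ is a station. Add stations $s_1,\ldots,s_{J+1}$ of price $1$. For $1\le i\le J$, add an arc from $s_i$ to $u_i$ of length $U/2-iZ$ and an arc from $v_i$ to $s_{i+1}$ of length $U/2+iZ-D$. These lengths are positive. Let $s=s_1$ and $t=s_{J+1}$.

The shortest route from $s_i$ to $s_{j+1}$ with no station in its interior has length
\[ U+(j-i)Z+\operatorname{dist}_H(u_i,v_j)-D. \]
For $j>i$ this exceeds $U$. For $j=i$ it is at most $U$ if and only if $\operatorname{dist}_H(u_i,v_i)\le D$.

So if the diameter is at most $D$, the car reaches $t$ by filling its tank at $s_1,\ldots,s_J$ in turn. Conversely, suppose that it reaches $t$. From one visit to a station to the next, the index rises by at most one. Hence for every $i$ the car at some point goes directly from $s_i$ to $s_{i+1}$, and so $\operatorname{dist}_H(u_i,v_i)\le D$. This proves Proposition~\ref{Barrier}.

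\section{Generalisations}\label{Gen}

We end with some remarks on what else the algorithms give and on what remains open.

\begin{enumerate}
\item The algorithms find trips as well as costs. If every profile value, label and table entry points to the one it came from, then following the pointers gives the trip promised by (E1). When a result below $1$ was replaced by $0$, the proof of Lemma~\ref{Hops} turns this trip into one of cost $0$. An unlucky sample can make an answer too large, but never too small.

\item Lemma~\ref{Reduction} treats all pairs of extreme states. So both theorems also cover a car which starts with a full tank, or which has to be returned with one.

\item Our theorems do not cover directed graphs with a finite limit $\Delta$. For these, fast matrix multiplication gives $(mn+n^{\omega+o(1)})L^{O(1)}/\eps$ steps, as follows. Let $\eps'$ be a sufficiently small constant times $\eps/L$. Given $x\in X$ and a budget $p$, we find all states reachable from $x$ by a hop of cost at most $p$ by taking a closure, spending up to $p$ at each station, and taking another closure. Trying $p=0$ and the powers of $1+\eps'$ up to $2UP$ gives $\eps'$-estimates of all $\rho_1(x,y)$, which we round down to integers. By Lemma~\ref{Hops}, the matrix $\rho_\Delta$ is the $\Delta$-th min-plus power of $\rho_1$. This takes $O(L)$ products, and Zwick~\cite{Zwi} computes each within a factor $1+\eps'$ in $n^{\omega+o(1)}L^{O(1)}/\eps'$ steps. We do not know whether the term $n^{\omega+o(1)}$ can be removed in this case. Lemma~\ref{Corridor} needs the mirror of a trip to be a trip in the same graph.

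\item Theorem~\ref{Undirected} spends near-linear time per source on average, whereas Corollary~\ref{Single} pays a factor $\Delta$ for one source. Can this factor be removed while the capacity and the limit are both kept exact?

\item The question in~\cite{DKTTZ} was asked for exact costs, and we have not answered it in that form. Since optimal costs are integers, Theorem~\ref{Directed} with $\eps=1/(Q+1)$, followed by rounding down, does find exactly those values $\OPT_\infty(s,t)$ which are at most $Q$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AV} J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

\bibitem{Ash} V. Ashvinkumar, A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs, arXiv:2610.18337, 2026.

\bibitem{Ber} A. Bernstein, Maintaining shortest paths under deletions in weighted directed graphs, SIAM J. Comput. {\bf 45} (2016), 548--574.

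\bibitem{CLRS} T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein, {\it Introduction to algorithms}, third edition, MIT Press, 2009.

\bibitem{DKTTZ} D. Dorfman, H. Kaplan, R. E. Tarjan, M. Thorup and U. Zwick, Minimum-cost paths for electric cars, in {\it Symposium on Simplicity in Algorithms}, 2024; arXiv:2403.16936.

\bibitem{DKTZ} D. Dorfman, H. Kaplan, R. E. Tarjan and U. Zwick, Optimal energetic paths for electric cars, in {\it European Symposium on Algorithms}, 2023.

\bibitem{Has} R. Hassin, Approximation schemes for the restricted shortest path problem, Math. Oper. Res. {\bf 17} (1992), 36--42.

\bibitem{KS} A. Karczmarz and P. Sankowski, A deterministic parallel APSP algorithm and its applications, in {\it ACM--SIAM Symposium on Discrete Algorithms}, 2021.

\bibitem{KMM} S. Khuller, A. Malekian and J. Mestre, To fill or not to fill: the gas station problem, ACM Trans. Algorithms {\bf 7} (2011), Art. 36.

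\bibitem{Lin} S. H. Lin, Finding optimal refueling policies in transportation networks, in {\it Algorithmic Aspects in Information and Management}, Lecture Notes in Computer Science {\bf 5034} (2008), 280--291.

\bibitem{MSS} S. Merting, C. Schwan and M. Strehler, Routing of electric vehicles: constrained shortest path problems with resource recovering nodes, in {\it Algorithmic Approaches for Transportation Modelling, Optimization, and Systems}, 2015.

\bibitem{PC} K. Papadopoulos and D. Christofides, A fast algorithm for the gas station problem, Inform. Process. Lett. {\bf 131} (2018), 55--59; arXiv:1706.00195.

\bibitem{PVW} M. Probst Gutenberg, V. Vassilevska Williams and N. Wein, New algorithms and hardness for incremental single-source shortest paths in directed graphs, in {\it ACM Symposium on Theory of Computing}, 2020; arXiv:2001.10751.

\bibitem{UY} J. D. Ullman and M. Yannakakis, High-probability parallel transitive-closure algorithms, SIAM J. Comput. {\bf 20} (1991), 100--125.

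\bibitem{Zwi} U. Zwick, All pairs shortest paths using bridging sets and rectangular matrix multiplication, J. ACM {\bf 49} (2002), 289--317.

\end{thebibliography}

\end{document}
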